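# When is a negligible follow-up subsample enough for regression with NMAR response variables? A characterization for convex selection classes

Claude

*Autonomous unpublished manuscript*

**MSC:** primary 62G08; secondary 62C20, 62D10

**Keywords:** Regression; Missing data; Follow-up; Minimax rate; Fat-shattering dimension

**Abstract.** Suppose that a response is not missing at random (NMAR), with nonresponse odds $e^{g(x)}\varphi(y)$ for some $\varphi$ in a given class $\mathcal F$, and that a fraction $p_n$ of the nonrespondents is followed up. We determine when a vanishing fraction yields the complete-data minimax $L_2$ rate for the regression of a bounded function of the response. We assume that $g$ and the joint density lie in a sufficiently large $\beta$-Hölder ball as functions of $x\in[0,1]^d$. The density is bounded below, and its dominating measure in $y$ is arbitrary and unknown. Let $\mathcal F$ be any convex class that is bounded away from zero and infinity and contains two non-proportional functions, and let $V(\varepsilon)$ be its fat-shattering dimension. Some $p_n\to0$ suffices if and only if $V$ is finite at every scale. A polynomially small $p_n$ suffices if and only if $V$ grows at most polynomially. The smallest possible order, $p_n\asymp n^{-d/(2\beta+d)}$, suffices if and only if $V(\varepsilon)=O(\varepsilon^{-2-d/\beta})$. The sufficiency statements do not require convexity.

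## 1. Introduction

When the chance of observing a response depends on the response itself, the respondents alone do not identify the regression function. A remedy that goes back to Hansen and Hurwitz (1946) is to recover the responses of a random subsample of the nonrespondents. Such a follow-up is expensive, and a main purpose of modelling the selection mechanism is to keep it small. This paper asks which models achieve that purpose.

Let $(X,Y)\in[0,1]^d\times\mathcal Y$, where $\mathcal Y$ is a Borel subset of $\mathbb R^q$. We wish to estimate
$$m(x)=E[\ell(Y)\mid X=x]$$
for a known nonconstant Borel function $\ell:\mathcal Y\to[0,1]$. Ordinary bounded regression is the case $\mathcal Y=[0,1]$, $\ell(y)=y$. Write $\Delta=1$ for a respondent and $\Delta=0$ otherwise, and suppose that
$$P\{\Delta=1\mid X=x,Y=y\}=\big[1+e^{g(x)}\varphi(y)\big]^{-1},\qquad \varphi\in\mathcal F, \tag{1}$$
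with $g$ and $\varphi$ unknown. Let $(X_i,Y_i,\Delta_i)$, $i\le n$, be iid copies of $(X,Y,\Delta)$, and let $\delta_i$ be iid Bernoulli$(p)$ variables independent of them. We see every $(X_i,\Delta_i,\delta_i)$, and we see $Y_i$ if $\Delta_i=1$ or $\delta_i=1$. The number of follow-ups is then of order $k=np$.

Kim and Yu (2011) studied (1) with an exponential $\varphi$ and a follow-up sample. Mojirsheibani and Khudaverdyan (2024) allowed any class $\mathcal F$ that is totally bounded in the supremum norm, and argued that $p$ may tend to zero. For their kernel estimator with bandwidth $h$, built on a cover $\mathcal F_\varepsilon$ of $\mathcal F$, they state a mean squared error of order
$$\{\log(n\vee|\mathcal F_\varepsilon|)/(nh^dp^2)\}^{1/2}.$$
Their Remark 2 notes that the usual complete-data rates appear out of reach for that estimator. Related cover-based methods appear in Mojirsheibani et al. (2022), and Levis et al. (2022) treat average effects under double sampling.

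The closest minimax result that we know is due to Maity et al. (2021). For binary classification with a finite-dimensional shift of the logit, they show that the rate is governed, up to a logarithm, by a nonparametric term from the large sample plus a parametric term from the small one. Rigollet and Stromme (2025) obtain parametric rates for a product-form tilt of a *known* kernel in entropic optimal transport. These results do not say what $\mathcal F$ must satisfy for a small follow-up to be enough.

We give necessary and sufficient conditions for every nontrivial bounded convex class, under the smoothness and positivity conditions (A1) and (A2) below. The answer has three parts.

* A vanishing follow-up fraction can attain the complete-data rate exactly when $\mathcal F$ is a uniform Glivenko–Cantelli class. Otherwise the minimax rate is that of a complete sample of size $k$, so the product form in (1) brings no gain in rate.
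* A polynomially small fraction is enough exactly when the fat-shattering dimension grows at most polynomially.
* At least of order $n^{2\beta/(2\beta+d)}$ follow-ups are always needed. That many are enough exactly when the dimension is $O(\varepsilon^{-2-d/\beta})$. This boundary has no logarithmic gap, and it lies strictly beyond the uniform Donsker classes.

Section 2 constructs the estimators and states these results. Section 3 gives a consequence for classification, Section 4 contains examples, and Section 5 discusses what is left open. The proofs of the main results are in the Appendix.

## 2. Main results

### 2.1. The model and the proposed estimators

Throughout, $n\ge4$, $1/n\le p\le1$, $k=np$, $\beta>0$, and
$$s=\frac{\beta}{2\beta+d},\qquad\text{so that}\qquad \frac1s=2+\frac d\beta .$$
The norm of $L_2([0,1]^d)$ is $\|\cdot\|$. The Hölder norm $\|u\|_\beta$ is the largest of the supremum norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of highest order.

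The class $\mathcal F$ consists of Borel functions $\mathcal Y\to[1/B,B]$. For measurability, we assume that it has a countable subclass of which every member of $\mathcal F$ is a pointwise sequential limit. Let $\mathcal P$ be the set of laws of $(X,Y,\Delta)$ that satisfy the following conditions.

**(A1)** Model (1) holds with $\varphi\in\mathcal F$ and $\|g\|_\beta\le L$.

**(A2)** For some probability measure $\nu$ on $\mathcal Y$, the pair $(X,Y)$ has a density $f$ with respect to $dx\,\nu(dy)$ such that $f\ge1/L$ and $\|f(\cdot,y)\|_\beta\le L$ for all $y$.

The measure $\nu$ is arbitrary and unknown, and no smoothness in $y$ is imposed. The minimax risk is
$$R_n(p)=\inf_{\hat m}\ \sup_{\mathcal P}\ E\|\hat m-m\|^2 .$$
Positive constants $c,C,C_0,\dots$ may depend on $\beta,d,B,L,\ell,\mathcal F$. They never depend on $n$, $p$, $\varepsilon$ or the law in $\mathcal P$.

Respondents have subdensity $r=f/(1+e^g\varphi)$, and nonrespondents have subdensity $e^g\varphi r$. Put
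$$A\psi(x)=\int\psi(y)r(x,y)\,\nu(dy),\qquad \eta=e^gA\varphi,\qquad \kappa(x,y)=\frac{r(x,y)}{\int r(x',y)\,dx'} .$$
There is a constant $\Lambda=\Lambda(\beta,d,B,L)$ such that $\eta$ and all the functions $r(\cdot,y)$ and $\kappa(\cdot,y)$ belong to
$$\mathcal U=\{u:\ u\ge1/\Lambda,\ \|u\|_\beta\le\Lambda\}.$$
In this notation, the representation used by Mojirsheibani and Khudaverdyan (2024) reads
$$m=\frac{A\ell+\eta\, m_\varphi}{A1+\eta},\qquad\text{where}\quad m_\psi=\frac{A(\ell\psi)}{A\psi}. \tag{2}$$
Here $m_\varphi$ is the regression function of the nonrespondents.

For an integer $1/h$, divide $[0,1]^d$ into cubes of side $h$. Let $\Pi_h$ be the orthogonal projection onto the functions that are polynomials of degree less than $\beta$ on each cube, and let $\mathcal K_h$ be its kernel. Let $I_1,\dots,I_4$ be the first four consecutive groups of $N=\lfloor n/4\rfloor$ indices. With $1/h=\lceil n^{1/(2\beta+d)}\rceil$, define
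$$\hat A\psi=\frac1N\sum_{i\in I_3}\Delta_i\psi(Y_i)\,\mathcal K_h(\cdot,X_i).$$
Define $\hat\eta$ in the same way with $1-\Delta_i$ in place of $\Delta_i\psi(Y_i)$, and truncate it to $[1/\Lambda,\Lambda]$.

We write $[u/v]$ for the ratio truncated to $[0,1]$, with value $0$ if $v\le0$. Any $[0,1]$-valued estimator $\hat m_0$ of $m_\varphi$ gives the estimator
$$\hat m=\big[(\hat A\ell+\hat\eta\,\hat m_0)/(\hat A1+\hat\eta)\big]. \tag{3}$$
We use two choices of $\hat m_0$.

**First estimator: select from a cover, then correct.** Fix $\varepsilon\in(0,1]$ and put $\omega_i=(1-\Delta_i)\delta_i/p$. Let $\mathcal G_\varepsilon$ be a smallest supremum-norm $\varepsilon$-net of $\{g:\|g\|_\beta\le L\}$. Choose greedily, from the countable subclass of $\mathcal F$, a maximal set $\mathcal F_\varepsilon$ whose members are more than $\varepsilon$ apart in the seminorm $\{N^{-1}\sum_{I_1}\Delta_i\psi(Y_i)^2\}^{1/2}$.

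Among the functions $t(x,y)=e^{g'(x)}\psi(y)$ with $g'\in\mathcal G_\varepsilon$ and $\psi\in\mathcal F_\varepsilon$, let $\tilde t=e^{\tilde g}\tilde\varphi$ minimize
$$\sum_{i\in I_2}\big\{\Delta_i\,t(X_i,Y_i)^2-2\omega_i\,t(X_i,Y_i)\big\}.$$
This is the least-squares density-ratio criterion of Kanamori et al. (2009). With $1/h'=\lceil(k\varepsilon^2)^{1/(2\beta+d)}\rceil$, set
$$\tilde m=\Big[\frac{\hat A(\ell\tilde\varphi)}{\hat A\tilde\varphi}\Big],\qquad \hat u=\frac1N\sum_{i\in I_4}\omega_i\{\ell(Y_i)-\tilde m(X_i)\}\mathcal K_{h'}(\cdot,X_i),\qquad \hat m_0=\Big[\frac{\hat\eta\tilde m+\hat u}{\hat\eta}\Big]. \tag{4}$$
Smoothing residuals in this way is familiar from transfer learning (Du et al., 2017). It helps here because an $L_2$ error in $\varphi$ produces an error in $m_\varphi$ that is small in *Hölder norm*.

**Second estimator: bypass the estimation of $\varphi$.** For $v\in\{1,\ell\}$,
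$$A(v\varphi)(x)=E\big[(1-\Delta)e^{-g(X)}v(Y)\kappa(x,Y)\big],\qquad A\varphi=e^{-g}\eta . \tag{5}$$
Thus $e^{-g}$ solves a linear eigenvalue equation, and $m_\varphi$ is a weighted mean of the nonrespondents' values $\ell(Y)$. The kernel $\kappa$ has no regularity in $y$, so we do not try to estimate it. We construct a substitute that has nearly the same integrals against the functions in
$$\Psi=\mathcal F\cup\{\ell\psi:\psi\in\mathcal F\}.$$

For $i\le2N$, let $Z_i=Y_i$ if $\Delta_i=1$, and let $Z_i$ be an extra symbol $*$ otherwise. Set $\psi(*)=0$ for all $\psi\in\Psi$. Let $\mathcal U_n\subset\mathcal U$ be a finite supremum-norm $1/n$-net. For a list $z=(z_1,\dots,z_t)$, let $\kappa_z$ be a map from its set of entries to $\mathcal U_n$ that minimizes
$$\sup_{\psi\in\Psi}\Big\|\frac1t\sum_{i\le t}\psi(z_i)\kappa_z(z_i)-\hat A\psi\Big\| . \tag{6}$$
Break ties by sorting the distinct entries and taking the first minimizer in a fixed enumeration. Then $\kappa_z$ does not depend on the order of the list. Define
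$$\bar\kappa(\cdot,y)=\frac1N\sum_{t=N+1}^{2N}\kappa_{(Z_1,\dots,Z_{t-1},y)}(y). \tag{7}$$

Let $F=\{i\in I_4:\Delta_i=0,\ \delta_i=1\}$. Let $\hat w$ be a positive right eigenvector of the positive matrix whose $(j,i)$ entry is $\bar\kappa(X_j,Y_i)/\hat\eta(X_j)$, for $j,i\in F$. Finally, put
$$\hat m_0(x)=\frac{\sum_{i\in F}\hat w_i\,\ell(Y_i)\,\bar\kappa(x,Y_i)}{\sum_{i\in F}\hat w_i\,\bar\kappa(x,Y_i)}, \tag{8}$$
with $\hat m_0=0$ if $F$ is empty.

Criterion (6) is a function-valued form of multiaccuracy. Kim et al. (2022) used multiaccuracy to avoid estimating propensity weights, and Hu et al. (2022) related its sample complexity to fat-shattering. The average over prefixes in (7), and its analysis by a forward and a reverse martingale, are adapted from Aden-Ali et al. (2023).

### 2.2. How small can the follow-up subsample be?

**Definition.** A finite set $S\subset\mathcal Y$ is *$\varepsilon$-shattered* if there is a function $b$ on $S$ such that, for every $S'\subset S$, some $\psi\in\mathcal F$ satisfies $\psi\ge b+\varepsilon$ on $S'$ and $\psi\le b$ on $S\setminus S'$. The fat-shattering dimension $V(\varepsilon)$ is the supremum of the sizes of such sets. The uniform entropy $H(\varepsilon)$ is the supremum, over finitely supported probability measures $Q$, of the logarithm of the $\varepsilon$-packing number of $\mathcal F$ in $L_2(Q)$.

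Finiteness of $V$ at every scale is equivalent to the uniform Glivenko–Cantelli property (Alon et al., 1997). We call a sequence $(p_n)$ *adequate* if $R_n(p_n)=O(n^{-2s})$, which is the complete-data rate.

**Theorem 1.** *Let $\mathcal F$ be convex and contain two non-proportional functions, and let $L\ge L_0(\beta,d,B)$. Every adequate sequence satisfies $\liminf p_nn^{d/(2\beta+d)}>0$. Moreover:*

*(i) Some sequence $p_n\to0$ is adequate if and only if $V(\varepsilon)<\infty$ for all $\varepsilon>0$. If this condition fails, then $R_n(p)\asymp(np)^{-2s}$ uniformly in $n$ and $p$.*

*(ii) Some sequence $p_n=O(n^{-a})$ with $a>0$ is adequate if and only if $V(\varepsilon)=O(\varepsilon^{-t})$ as $\varepsilon\downarrow0$ for some finite $t$.*

*(iii) Some sequence $p_n=O(n^{-d/(2\beta+d)})$ is adequate if and only if*
$$V(\varepsilon)=O\big(\varepsilon^{-2-d/\beta}\big)\quad\text{as }\varepsilon\downarrow0. \tag{9}$$
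*In that case $R_n(p)\asymp n^{-2s}+(np)^{-1}$ uniformly in $n$ and $p$.*

The theorem follows from the next two finite-sample results.

**Theorem 2 (Upper bounds).** *The following hold uniformly over $\mathcal P$, whether or not $\mathcal F$ is convex.*

*(a) $R_n(p)\le Ck^{-2s}$.*

*(b) If $0<\varepsilon\le1$ and $H(\varepsilon)+\varepsilon^{-d/\beta}\le k\varepsilon^2$, the estimator defined by (3) and (4) satisfies*
$$E\|\hat m-m\|^2\le C\big(n^{-2s}+k^{-2s}\varepsilon^{2-4s}\big).$$

*(c) If (9) holds, the estimator defined by (3) and (8) satisfies*
$$E\|\hat m-m\|^2\le C\big(n^{-2s}+k^{-1}\big).$$

**Theorem 3 (Lower bounds).** *Assume the conditions of Theorem 1. Let $k^{-1/2}\le\varepsilon\le1$ and $\lambda=k\varepsilon^2$.*

*(a) $R_n(p)\ge c\,(n^{-2s}+k^{-1})$.*

*(b) If $V(\varepsilon)\ge C_0n^2/\lambda$, then $R_n(p)\ge c\,\lambda^{d/(2\beta+d)}/k=c\,k^{-2s}\varepsilon^{2-4s}$.*

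*(c) If $V(\varepsilon)\ge C_0n\lambda$, then $R_n(p)\ge c\,\lambda^{d/(2\beta+3d)}/k$.*

**Corollary 1.** *Assume the conditions of Theorem 1 and put $\varepsilon_n=p_n^{\beta/d}$.*

*(a) If $H(\varepsilon_n)+1/p_n\le n\varepsilon_n^{1/s}$ for all large $n$, then $(p_n)$ is adequate.*

*(b) If $(p_n)$ is adequate, there is a $D\ge1$ such that $V(D\varepsilon_n)\le C_0\min(n^2,\,n\varepsilon_n^{-1/s})$ whenever $D\varepsilon_n\le1$.*

**Remark 1.** Mendelson and Vershynin (2003) proved that
$$H(\varepsilon)\le C\,V(c\varepsilon)\log(2B/\varepsilon),\qquad 0<\varepsilon<1/2. \tag{10}$$
Up to powers of $p$ and constant factors in the scale, Corollary 1 therefore says that a fraction $p$ is enough precisely when $n$ exceeds $V(p^{\beta/d})$.

**Remark 2.** A uniform Donsker class has $V(\varepsilon)=O(\varepsilon^{-2})$; see Rudelson and Vershynin (2006, Theorem 1.1). Condition (9) admits larger classes, yet the follow-up term in Theorem 2(c) is still parametric. The complexity of $\mathcal F$ enters only through $\hat A$ and $\bar\kappa$, and neither of them uses the follow-up responses.

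## 3. Applications to classification

Suppose that the label to be predicted is $\ell(Y)=1\{Y\in S\}$, while nonresponse depends on the whole of $Y$. An example is predicting whether income exceeds a threshold. Consider the classifier $1\{\hat m(x)>1/2\}$.

**Corollary 2.** *In the setting of Theorem 2(b) or 2(c), let $\bar R$ be the bound given there. The expected excess misclassification error over the Bayes rule is at most $C\bar R^{1/2}$. If also $P\{0<|m(X)-1/2|\le t\}\le C_1t^\alpha$ for all $t>0$, it is at most $C\bar R^{(1+\alpha)/(2+\alpha)}$, where $C$ now depends on $\alpha$ and $C_1$ as well.*

Indeed, the density of $X$ is bounded, so the conditional excess error is at most $C\|\hat m-m\|$. Under the margin condition it is at most $C\|\hat m-m\|^{2(1+\alpha)/(2+\alpha)}$ (Audibert and Tsybakov, 2007, Lemma 5.2). Jensen's inequality gives both claims. We do not assert that these classification rates are minimax.

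## 4. Examples

In these examples $B\ge2$, $L\ge L_0$, and all functions take values in $[1/B,B]$.

*Hölder classes.* Let $\mathcal F$ be defined by $\|\varphi\|_\gamma\le B$ on $[0,1]^q$. Then $V(\varepsilon)\asymp\varepsilon^{-q/\gamma}$: disjoint bumps give the lower bound, and the supremum-norm entropy gives the upper bound. A polynomially small fraction is always enough. The minimal fraction is enough if and only if
$$\gamma\ge q\beta/(2\beta+d).$$

*Monotone selection.* The continuous nondecreasing functions on $[0,1]$ have $V(\varepsilon)\le1+B/\varepsilon$, because the levels of consecutive shattered points differ by at least $\varepsilon$. The minimal fraction is therefore enough, although this class is not totally bounded. In contrast, the continuous coordinatewise nondecreasing functions on $[0,1]^2$ shatter every finite subset of the antidiagonal at scale $1$. For that class, no vanishing fraction is adequate.

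*Very large classes.* Suppose that $\mathcal F$ is convex and $\log V(\varepsilon)\asymp\varepsilon^{-t}$ as $\varepsilon\downarrow0$, where $t>0$. Then $(p_n)$ is adequate if and only if
$$\liminf p_n(\log n)^{d/(\beta t)}>0 .$$
Necessity follows from Corollary 1(b). For sufficiency, use (10) and Theorem 2(b) with $\varepsilon$ a large multiple of $(\log n)^{-1/t}$.

## 5. Discussion

Under (A1) and (A2), and for bounded convex classes, the possibility of a negligible follow-up is a combinatorial property of the selection class. Total boundedness is sufficient but not necessary, and it does not guarantee that the minimal follow-up is enough.

The results have several limitations. Unlike Mojirsheibani and Khudaverdyan (2024), we impose Hölder smoothness in $x$ on $g$ and $f$, and a positive lower bound on $f$. The risk is a worst case over $\nu$, and our least favourable response laws have finite support, so the necessity statements need not survive extra smoothness in $y$. The estimators use $\beta$, $B$, $L$ and $\mathcal F$, and we make no claim of computational efficiency. Finally, when $V(\varepsilon)\asymp\varepsilon^{-t}$ with $t>2+d/\beta$, our bounds do not identify the exact exponent of the smallest adequate fraction.

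## Appendix. Proofs

### A.1. Preliminaries

We use the standard facts that Hölder norms are controlled under products and exponentials, and under reciprocals and logarithms of functions bounded below. We also have $\|A\psi\|_\beta\le\Lambda\|\psi\|_{L_1(\nu)}$.

With $M=h^{-d}$, the range of $\Pi_h$ has an orthonormal basis $e_{al}$, $a\le M$, $l\le C$. Here $e_{al}$ is supported on cube $a$ and $|e_{al}|\le C\sqrt M$. Taylor's theorem gives $\|u-\Pi_hu\|\le Ch^\beta\|u\|_\beta$. If $(W_i,X_i)$ are iid and $E[Wv(X)]=\int uv$ for all bounded $v$, then
$$E\Big\|\frac1N\sum_{i\le N}W_i\mathcal K_h(\cdot,X_i)-u\Big\|^2\le\|u-\Pi_hu\|^2+\frac{Ch^{-d}EW^2}{N}. \tag{11}$$
In particular, $\hat\eta$ has mean squared $L_2$ error at most $Cn^{-2s}$, and so does $\hat A\psi$ for each fixed $\psi$ bounded by $B$.

For numbers $0\le u\le v$ with $v>0$,
$$\big|[\hat u/\hat v]-u/v\big|\le(2/v)\big(|\hat u-u|+|\hat v-v|\big). \tag{12}$$
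To see this, treat the cases $\hat v\ge v/2$ and $\hat v<v/2$ separately. By (2), (3) and (12),
$$E\|\hat m-m\|^2\le Cn^{-2s}+C\,E\|\hat m_0-m_\varphi\|^2. \tag{13}$$

### A.2. Proof of Theorem 2(a) and (b)

We prove (b) first. Its hypothesis implies $k\varepsilon^2\ge1$.

*Step 1: the random cover approximates $\varphi$.* Theorem 11.2 of Györfi et al. (2002) states that, for a class of functions $u$ bounded by $B$,
$$P\Big\{\sup_u\big(\|u\|_{L_2(P)}-2\|u\|_{L_2(P_N)}\big)>z\Big\}\le3\,\mathcal N(cz)\,e^{-cNz^2/B^2},$$
where $\mathcal N$ bounds the empirical $L_2$ covering numbers. Apply this on $I_1$ to $u=\Delta(\psi-\varphi)(Y)$, $\psi\in\mathcal F$. For $z\ge C\varepsilon$ we have $\log\mathcal N(cz)\le H(\varepsilon)\le n\varepsilon^2$. Some member of $\mathcal F_\varepsilon$ is within empirical distance $\varepsilon$ of $\varphi$. Integrating the tail and using $r\ge1/\Lambda$, we obtain
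$$E\min_{\psi\in\mathcal F_\varepsilon}\|\psi-\varphi\|_{L_2(\nu)}^2\le C\varepsilon^2 .$$

*Step 2: selection.* Put $o=e^g\varphi$ and $\Xi_t=\Delta(t^2-o^2)-2\omega(t-o)$. Then
$$E\,\Xi_t=\iint(t-o)^2r\,dx\,d\nu=:\mathcal E(t),\qquad|\Xi_t|\le C/p,\qquad E\,\Xi_t^2\le C\mathcal E(t)/p .$$
We have $\log|\mathcal F_\varepsilon|\le H(\varepsilon)$, and $\log|\mathcal G_\varepsilon|\le C\varepsilon^{-d/\beta}$ by van der Vaart and Wellner (1996, Theorem 2.7.1). Hence the logarithm of the number of candidates is at most $Ck\varepsilon^2$.

Condition on the data in $I_1$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-z}$ every candidate satisfies
$$\Big|\frac1N\sum_{i\in I_2}\Xi_{t,i}-\mathcal E(t)\Big|\le\frac{\mathcal E(t)}2+C\Big(\varepsilon^2+\frac zk\Big).$$
On that event $\mathcal E(\tilde t)\le3\min_t\mathcal E(t)+C(\varepsilon^2+z/k)$. Step 1 now gives $E\,\mathcal E(\tilde t)\le C\varepsilon^2$.

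Let $\psi=\tilde\varphi\int e^{\tilde g}/\int e^g$. Integrating $\tilde t-o$ over $x$ and using Jensen's inequality gives $E\|\psi-\varphi\|^2_{L_2(\nu)}\le C\varepsilon^2$. Also $c\le\psi\le C$ and $m_\psi=m_{\tilde\varphi}$. The identity
$$m_\psi-m_\varphi=\frac{A(\ell(\psi-\varphi))-m_\varphi A(\psi-\varphi)}{A\psi}$$
therefore yields
$$E\|m_{\tilde\varphi}-m_\varphi\|_\beta^2\le C\varepsilon^2. \tag{14}$$

*Step 3: correction.* The function $\tilde\varphi$ is independent of the data in $I_3$, so (11) and (12) give $E\|\tilde m-m_{\tilde\varphi}\|^2\le Cn^{-2s}$.

Given the first three groups, (11) applies to $\hat u$ with $u=\eta(m_\varphi-\tilde m)$ and $EW^2\le1/p$. Moreover,
$$\|u-\Pi_{h'}u\|\le Ch'^{\beta}\|m_\varphi-m_{\tilde\varphi}\|_\beta+C\|m_{\tilde\varphi}-\tilde m\|.$$
By (14) and the choice of $h'$,
$$E\|\hat u-u\|^2\le C\big(\varepsilon^2h'^{2\beta}+n^{-2s}+h'^{-d}/k\big)\le C\big(n^{-2s}+k^{-2s}\varepsilon^{2-4s}\big).$$
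Since $m_\varphi=(\eta\tilde m+u)/\eta$, inequalities (12) and (13) prove (b).

For (a), use (4) with $\tilde m=0$ and $\varepsilon=1$. Then $\|u\|_\beta\le C$, and (11)–(13) give the claim. ∎

### A.3. Proof of Theorem 2(c)

Assume (9) throughout this subsection.

**Lemma 1.** *Let $u=u(X,Y,\Delta)$ satisfy $|u|\le1$ and $P\{u\ne0\}\le\tau$. Let $P_t$ be the empirical law of $t$ observations. For $z>0$, with probability at least $1-e^{-z}$,*
$$\sup_{\psi\in\Psi}\big|(P_t-P)(u\,\psi(Y))\big|\le\frac Ct\Big\{(t\tau)^{1-s}+\sqrt{t\tau z}+z\Big\}.$$

*Proof.* Theorem 1.3 of Rudelson and Vershynin (2006) states that a class whose dimension $V'$ satisfies $V'(4\varepsilon)\le V'(\varepsilon)/2$ for all $\varepsilon>0$ has uniform entropy at most $CV'(c\varepsilon)$.

To apply it, choose $D$ such that $V(\varepsilon)\le v(\varepsilon):=\lfloor(D/\varepsilon)^{1/s}\rfloor$ for all $\varepsilon>0$. Extend the members of $\mathcal F$ to the disjoint union of $\mathcal Y$ and $\{1,2,\dots\}$ in all ways that satisfy $0\le\psi(j)\le Dj^{-s}$. The enlarged class has dimension $V'=V+v$, and
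$$V'(4\varepsilon)\le2v(4\varepsilon)\le v(\varepsilon)/2\le V'(\varepsilon)/2.$$
Hence $H(\varepsilon)\le C\varepsilon^{-1/s}$.

Since $1/s>2$, Dudley's entropy integral, truncated at $j^{-s}$, gives
$$E\sup_{\psi\in\Psi}\Big|\sum_{i\le j}\sigma_iu_i\psi(y_i)\Big|\le Cj^{1-s}$$
for any points $y_i$, any numbers $|u_i|\le1$, and independent random signs $\sigma_i$.

Let $S$ be $t$ times the supremum in the lemma. Symmetrize, apply the last bound to the nonzero terms, and use Jensen's inequality. This gives $ES\le C(t\tau)^{1-s}$. The summands are bounded by $B$ and have variance at most $B^2\tau$. Talagrand's inequality (Bousquet, 2002) then gives $S\le2ES+C\sqrt{t\tau z}+Cz$ with probability at least $1-e^{-z}$. ∎

**Lemma 2.** $E\sup_{\psi\in\Psi}\|\hat A\psi-A\psi\|^2\le Cn^{-2s}$.

*Proof.* The bias is uniformly at most $Ch^\beta\le Cn^{-s}$. For the random part, fix $l$ and put
$$\zeta_a(\psi)=(P_N-P)\big(\Delta\psi(Y)e_{al}(X)\big),\qquad a\le M=h^{-d}.$$
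Let $S_j$ be the set of vectors in $\{0,\pm1\}^M$ with exactly $j$ nonzero entries. Sort the $|\zeta_a|$ in decreasing order. Those of ranks $j,\dots,2j-1$ have Euclidean norm at most $j^{-1/2}$ times the sum of the $j$ largest. Thus
$$|\zeta|_2\le\sum_jj^{-1/2}\max_{v\in S_j}\langle v,\zeta\rangle,$$
where $j$ runs over the values $1,2,4,\dots$ not exceeding $M$.

For $v\in S_j$, the function $\sum_av_ae_{al}$ is bounded by $C\sqrt M$ and is nonzero with probability at most $Lj/M$. Also $\log|S_j|\le z_j:=j\log(2eM/j)$. Lemma 1, a union bound and Minkowski's inequality give
$$\begin{aligned}\Big(E\sup_\psi|\zeta(\psi)|_2^2\Big)^{1/2}&\le C\sum_j\Big\{N^{-s}\Big(\frac jM\Big)^{1/2-s}+\sqrt{\frac{z_j}N}+\sqrt{\frac Mj}\,\frac{z_j}N\Big\}\\&\le C\Big(N^{-s}+\sqrt{M/N}+M/N\Big).\end{aligned}$$
The last step uses $s<1/2$. Since $M\asymp n^{1-2s}$, summing over the finitely many $l$ finishes the proof. ∎

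Let $Q$ be the law of $Z_1$, and put $\bar A\psi=\int\psi(y)\bar\kappa(\cdot,y)\,Q(dy)$. Note that $A\psi=\int\psi(y)\kappa(\cdot,y)\,Q(dy)$.

**Lemma 3.** $\sup_{\psi\in\Psi}E\|\bar A\psi-A\psi\|^2\le Cn^{-2s}$.

*Proof.* Fix $\psi$ and condition on the data in $I_3$. For $N<t\le2N$, write $\kappa_t=\kappa_{(Z_1,\dots,Z_t)}$ and define the bounded $L_2$-valued variables
$$G_t=\psi(Z_t)\kappa_t(Z_t),\qquad G_t'=E[G_t\mid Z_1,\dots,Z_{t-1}],\qquad G_t''=\frac1t\sum_{i\le t}\psi(Z_i)\kappa_t(Z_i).$$
By (7), $\bar A\psi=N^{-1}\sum_tG_t'$. The variables $G_t-G_t'$ are martingale differences, so they are orthogonal.

Let $\mathcal S_t$ be the $\sigma$-field generated by the unordered sample $Z_1,\dots,Z_t$ together with $Z_{t+1},\dots,Z_{2N}$. Since $\kappa_t$ ignores the order of the list, $G_t''=E[G_t\mid\mathcal S_t]$. For $t'>t$, the variable $G_{t'}-G_{t'}''$ is $\mathcal S_t$-measurable. Hence the variables $G_t-G_t''$ are orthogonal too. It follows that
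$$E\Big\|\bar A\psi-\frac1N\sum_tG_t''\Big\|^2\le\frac CN .$$

Now compare $\kappa_t$, in criterion (6), with the map that sends $y$ to a point of $\mathcal U_n$ nearest to $\kappa(\cdot,y)$. This gives
$$\|G_t''-A\psi\|\le\frac Bn+2\sup_{\psi'\in\Psi}\|\hat A\psi'-A\psi'\|+\sup_{\psi'\in\Psi}\big\|(P_t-P)\big(\Delta\psi'(Y)\kappa(\cdot,Y)\big)\big\|.$$
Take unconditional second moments. Lemma 2 handles the middle term. For the last term, move the supremum inside the integral over $x$, and apply Lemma 1 with $u=\Delta\kappa(x,Y)/\Lambda$ and $\tau=1$. We obtain $E\|G_t''-A\psi\|^2\le Cn^{-2s}$ for every $t$, which proves the lemma. ∎

**Lemma 4.** *Let $\Gamma$ be a $t\times t$ matrix with entries in $[1/(Kt),K/t]$, and let $w\in[1/K,K]^t$. The positive right eigenvector $\hat w$ of $\Gamma$ can be scaled so that $|\hat w-w|_1\le C_K|\Gamma w-w|_1$.*

*Proof.* Let $\mu$ be the Perron root, and let $u$ be the positive left eigenvector with mean entry one. Then $\mu\in[1/K,K]$ and $u_i\in[K^{-2},K^2]$. Put $\chi=|\Gamma w-w|_1$. From $(\mu-1)u^\top w=u^\top(\Gamma w-w)$ we get $|\mu-1|\le C_K\chi/t$. Hence $|\Gamma w/\mu-w|_1\le C_K\chi$.

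The matrix $S_{ji}=u_j\Gamma_{ji}/(\mu u_i)$ has unit column sums and entries at least $K^{-6}/t$. Thus $|Sv|_1\le(1-K^{-6})|v|_1$ whenever $\sum_iv_i=0$.

Scale $\hat w$ so that $u^\top\hat w=u^\top w$, and take $v_i=u_i(w_i-\hat w_i)$. Then $(Sv-v)_j=u_j(\Gamma w/\mu-w)_j$, and so $K^{-6}|v|_1\le|Sv-v|_1\le C_K\chi$. ∎

*Completion of the proof.* Condition on the first three groups and on $F$, and suppose that $t=|F|\ge1$. The pairs $(X_i,Y_i)$, $i\in F$, are iid with density $e^g\varphi r/\pi_0$, where $\pi_0=P\{\Delta=0\}\ge1/\Lambda$. Put $w_i=\pi_0e^{-g(X_i)}$ and
$$S_v(x)=\frac1t\sum_{i\in F}w_i\,v(Y_i)\,\bar\kappa(x,Y_i),\qquad v\in\{1,\ell\}.$$
As in (5), $S_v(x)$ has conditional mean $\bar A(v\varphi)(x)$. Its conditional variance is at most $C/t$. Define
$$\Theta=\frac1t+\|\hat\eta-\eta\|^2+\sum_{v\in\{1,\ell\}}\|\bar A(v\varphi)-A(v\varphi)\|^2 .$$
The conditional mean of $\|S_v-A(v\varphi)\|^2$ is then at most $C\Theta$.

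Let $\Gamma_{ji}=\pi_0\bar\kappa(X_j,Y_i)/(t\hat\eta(X_j))$. This matrix has $\hat w$ as its positive eigenvector, and
$$(\Gamma w)_j-w_j=\pi_0\Big\{\frac{S_1(X_j)}{\hat\eta(X_j)}-\frac{A\varphi(X_j)}{\eta(X_j)}\Big\}.$$
The term $i=j$ of $S_1(X_j)$ is $O(1/t)$, the other pairs are independent of $X_j$, and $X_j$ has a bounded density. So this difference has conditional mean square at most $C\Theta$.

By Lemma 4, the same bound holds for $t^{-1}|\hat w-w|_1$ after rescaling $\hat w$, which does not affect (8). After division by $t$, the numerator and denominator of (8) are uniformly within $\Lambda t^{-1}|\hat w-w|_1$ of $S_\ell$ and $S_1$, respectively. By (12), the conditional mean of $\|\hat m_0-m_\varphi\|^2$ is at most $C\Theta$.

If $t=0$, the loss is at most one. Finally, $t$ is binomial$(N,\pi_0p)$, so $E(t+1)^{-1}\le C/k$. Lemma 3, (11) and (13) complete the proof. ∎

### A.4. Proof of Theorem 3

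We use three standard devices.

*Admissible laws.* Take a probability measure $\nu$, a function $\varphi\in\mathcal F$, and a conditional $\nu$-density $f_1(y|x)$ with $\|f_1(y|\cdot)-1\|_\beta\le1/2$ for all $y$. Let $X$ be uniform and let $\Delta$ be an independent fair coin. Give $Y$ the conditional density
$$f_1\ \text{ if }\Delta=1,\qquad\varphi f_1\Big/\int\varphi f_1\,d\nu\ \text{ if }\Delta=0. \tag{15}$$
Then (1) holds with $g=-\log\int\varphi f_1\,d\nu$, and $f=f_1(1+e^g\varphi)/2$. All such laws belong to $\mathcal P$ once $L\ge L_0(\beta,d,B)$. We take $L_0\ge2$.

*Bumps.* When $M$ is a $d$th power, there are smooth functions $u_1,\dots,u_M$, supported in distinct cubes of volume $1/M$, such that $\|u_a\|^2=cM^{-1-2\beta/d}$ and $\|\sum_at_au_a\|_\beta\le1/2$ whenever all $|t_a|\le1$.

*Assouad's lemma* (Tsybakov, 2009, Theorem 2.12). Let laws $\mathbb P_\theta$ and functions $\bar m_\theta$ be indexed by $\theta\in\{\pm1\}^M$. Suppose that $\bar m_\theta$ depends on cube $a$ only through $\theta_a$, and that its two versions there are at squared distance at least $\tau_0$. Suppose also that $\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\le C$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator satisfies $\max_\theta\mathbb E_\theta\|\hat m-\bar m_\theta\|^2\ge cM\tau_0$.

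**Part (a).** Let $\varphi_0,\varphi_1\in\mathcal F$ be non-proportional. The functions $\ell$ and $\varphi_1/\varphi_0$ are both nonconstant, so there are points $y',y''$ at which both take different values. Let $\nu$ be uniform on these two points.

First fix $g=0$ and $\varphi=\varphi_0$, and take $f=1\pm\sum_a\theta_au_a$ at $y'$ and $y''$, with $M\asymp n^{1-2s}$. Even with complete data, neighbouring laws have divergence at most $Cn\|u_a\|^2\le C$. Assouad's lemma gives $R_n(p)\ge cn^{-2s}$.

Next use (15) with $f_1=1$, and compare $\varphi_0$ with $\varphi_0+k^{-1/2}(\varphi_1-\varphi_0)$. The two values of $P\{Y=y'\mid\Delta=0\}$ differ by an amount of exact order $k^{-1/2}$, and so do the two regression functions. Only the follow-ups distinguish the laws, so their divergence is bounded. Le Cam's two-point bound gives $R_n(p)\ge c/k$.

**Parts (b) and (c).** We hide a confounder in the identity of the response value, in the spirit of Robins and Ritov (1997). The first task is to extract a regular configuration from a shattered set.

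**Lemma 5.** *Let $\mathcal F$ be convex, $0<\varepsilon\le1$ and $\rho=\varepsilon/(4B)$. Let $T\ge2$ and $J\ge1/\varepsilon$ be integers with $V(\varepsilon)\ge32BTJ$. Then there are distinct points $y_0$ and $y_{j\tau}$ ($1\le j\le J$, $1\le\tau\le T$), and numbers $\gamma_0,\dots,\gamma_J\in[1/B,B]$, with the following properties.*

*1. The differences $\ell(y_{j\tau})-\ell(y_0)$ have a common sign and modulus at least $c$.*

*2. For every $\xi\in[-1,1]^{J\times T}$, some $\varphi\in\mathcal F$ satisfies $\varphi(y_0)=\gamma_0$ and $\varphi(y_{j\tau})=\gamma_j(1+\rho\xi_{j\tau})$ for all $j,\tau$.*

*Proof.* Fix two points with different values of $\ell$, and take a shattered set of size at least $32BTJ$. On at least half of this set, $\ell$ lies weakly on one side of the midpoint of the two values. Keep that part, and let $y_0$ be the fixed point on the other side. This gives property 1.

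On the retained set, the restriction of $\mathcal F$ contains the cube $\prod_y[b(y),b(y)+\varepsilon]$. Indeed, let $z$ be in the cube and let $v$ be any vector. The shattering function $\psi$ with the sign pattern of $v$ satisfies $\langle v,\psi-z\rangle\ge0$. So $z$ cannot be strictly separated from the convex hull of the finitely many shattering functions.

We next fix the value at $y_0$. Split the retained set into nearly equal halves $S_1,S_2$. For each vertex $(v_1,v_2)$ of the cube, choose a member of $\mathcal F$ that realizes it, and let $G(v_1,v_2)$ be its value at $y_0$. Put
$$\gamma_0=\max_{v_1}\min_{v_2}G(v_1,v_2).$$
There are two cases.

* Every $v_1$ satisfies $\max_{v_2}G(v_1,v_2)\ge\gamma_0$. By convexity, each vertex on $S_1$ is then realized with value $\gamma_0$ at $y_0$.
* Some $v_1$ satisfies $G(v_1,\cdot)<\gamma_0$. The maximizer $v_1'$ in the definition of $\gamma_0$ satisfies $G(v_1',\cdot)\ge\gamma_0$. By convexity, each vertex on $S_2$ is then realized with value $\gamma_0$ at $y_0$.

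In either case, the whole cube on a set of at least $\lfloor8BTJ\rfloor$ points is realized with value $\gamma_0$ at $y_0$.

Sort these points by their centres $b(y)+\varepsilon/2$ into at most $\lceil4B/\varepsilon\rceil$ intervals of length $\varepsilon/4$. Within each interval, form blocks of $T$ points, discarding fewer than $T$. This produces at least $(8BJ-1)-(4BJ+1)\ge J$ blocks. Let $\gamma_j$ be the centre of one point of block $j$. For every $y$ in that block, $[\gamma_j-\varepsilon/4,\gamma_j+\varepsilon/4]\subset[b(y),b(y)+\varepsilon]$. Since $\rho\gamma_j\le\varepsilon/4$, property 2 follows. ∎

*The prior.* For each $\theta\in\{\pm1\}^M$ and each *type* $\tau\le T$, we shall choose a function $U_\tau^\theta$ and a sign $\xi_\tau^\theta$ such that
$$\|U_\tau^\theta\|_\beta\le\tfrac12,\qquad\sum_\tau U_\tau^\theta=0,\qquad\sum_\tau\xi_\tau^\theta=0 .$$
Put $W_\theta=T^{-1}\sum_\tau\xi_\tau^\theta U_\tau^\theta$.

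Let $\nu$ give mass $1/2$ to $y_0$ and mass $1/(2JT)$ to each $y_{j\tau}$. Assign the $T$ types to the points of block $j$ by a uniform random permutation $\sigma_j$, independently over $j$. At the point of type $\tau$ in block $j$, set
$$f_1=1+U_\tau^\theta,\qquad\varphi=\gamma_j(1+\rho\xi_\tau^\theta).$$
Set $f_1=1$ elsewhere and $\varphi(y_0)=\gamma_0$. By Lemma 5 and (15), this defines a law in $\mathcal P$ for each $(\theta,\sigma)$. Let $m_{\theta,\sigma}$ be its regression function, and let $\mathbb P_\theta$ be the law of the observed sample averaged over $\sigma$.

Give a response the *label* $j$ if it lies in block $j$, and the label $0$ if it equals $y_0$. Write $\bar\gamma=J^{-1}\sum_{j\ge1}\gamma_j$. Given $X=x$, labels and types are distributed as follows.

* A respondent has label $0$ with probability $1/2$, and label $j\ge1$ with probability $1/(2J)$. Given a nonzero label, type $\tau$ has probability $(1+U_\tau^\theta(x))/T$.
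* A nonrespondent has label $0$ with probability
$$q_\theta(x)=\frac{\gamma_0}{\gamma_0+\bar\gamma(1+\rho W_\theta(x))},$$
and label $j\ge1$ with probability $(1-q_\theta(x))\gamma_j/(J\bar\gamma)$. Given a nonzero label, type $\tau$ has probability
$$\frac{(1+U_\tau^\theta(x))(1+\rho\xi_\tau^\theta)}{T(1+\rho W_\theta(x))}.$$

None of these probabilities depends on $\sigma$, and each nonzero label has probability at most $B^2/J$.

*Separation.* Let $\bar m_\theta=E_\sigma m_{\theta,\sigma}$. Then
$$\bar m_\theta=\text{const}+\tfrac12\{\ell(y_0)-\bar\ell\}\,q_\theta,\qquad\bar\ell=\sum_{j,\tau}\frac{\gamma_j\,\ell(y_{j\tau})}{JT\bar\gamma},$$
where the constant does not depend on $\theta$. By property 1 of Lemma 5, we have pointwise
$$|\bar m_\theta-\bar m_{\theta'}|\asymp|q_\theta-q_{\theta'}|\asymp\varepsilon\,|W_\theta-W_{\theta'}|. \tag{16}$$
The blocks make independent contributions to $m_{\theta,\sigma}(x)$, each at most $B^2/J$. Therefore
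$$E_\sigma\|m_{\theta,\sigma}-\bar m_\theta\|^2\le B^4/J. \tag{17}$$

*Information.* Call an observed response *crowded* if it shares a nonzero label with another observed response. Consider the experiment that reveals all $(X_i,\Delta_i,\delta_i)$, the labels of the observed responses, and the types of the crowded ones.

A sample from $\mathbb P_\theta$ can be simulated from this experiment without knowing $\theta$. In a block with one observed response, draw its position uniformly. In a block with several, apply a uniform permutation to their types. It is thus enough to bound the divergence in this experiment, which we do by the chain rule.

The variables $(X_i,\Delta_i,\delta_i)$ and the respondents' labels contribute nothing. The labels of the follow-ups contribute at most $Ck\varepsilon^2\|W_\theta-W_{\theta'}\|^2$, by (16) and because $q_\theta$ stays away from $0$ and $1$.

Given these variables, the types are independent. Given its own variables, a unit is crowded with probability at most $nB^2/J$. All type probabilities are at least $c/T$. Bounding Kullback–Leibler divergence by chi-square divergence, the type of a crowded unit $i$ therefore contributes at most
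$$\frac CT\sum_\tau\Big\{(U_\tau^\theta-U_\tau^{\theta'})^2(X_i)+(1-\Delta_i)\,\varepsilon^2(\xi_\tau^\theta-\xi_\tau^{\theta'})^2\Big\}.$$
There are at most $n$ observed responses, and on average at most $k$ follow-ups. Recalling that $\lambda=k\varepsilon^2$, we obtain
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\le C\lambda\|W_\theta-W_{\theta'}\|^2+\frac{Cn}{JT}\sum_\tau\Big\{n\|U_\tau^\theta-U_\tau^{\theta'}\|^2+\lambda(\xi_\tau^\theta-\xi_\tau^{\theta'})^2\Big\}. \tag{18}$$

*The two choices.* Let $C_2\ge1$ be a constant to be fixed below. Note that $1\le\lambda\le n$.

For (b), take $M=\lfloor\lambda^{1/(2\beta+d)}\rfloor^d$, $T=2$ and $J=\lceil C_2n^2/\lambda\rceil$. Index the types by $\pm$, and set
$$U_\pm^\theta=\pm\sum_a\theta_au_a,\qquad\xi_\pm^\theta=\pm1,\qquad\text{so that}\quad W_\theta=\sum_a\theta_au_a .$$
For neighbouring $\theta,\theta'$, the second term of (18) is at most $Cn^2/(J\lambda)\le C$.

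For (c), take $M=\lfloor\lambda^{1/(2\beta+3d)}\rfloor^d$, $T=2M$ and $J=\lceil C_2n\lambda/M\rceil$. Index the types by $(a,\pm)$, and set
$$U_{a,\pm}^\theta=\pm u_a,\qquad\xi_{a,\pm}^\theta=\pm\theta_a,\qquad\text{so that}\quad W_\theta=\frac1M\sum_a\theta_au_a .$$
Now $U$ does not depend on $\theta$. For neighbours, the second term of (18) is at most $Cn\lambda/(JM)\le C$.

In both cases $J\ge C_2n\ge1/\varepsilon$, and the assumed bound on $V(\varepsilon)$ makes Lemma 5 applicable if $C_0=128BC_2$. In both cases, neighbours also satisfy $\|W_\theta-W_{\theta'}\|^2\asymp1/\lambda$. So (18) is bounded by a constant that does not depend on $C_2$, and (16) gives a squared separation $\tau_0\asymp\varepsilon^2/\lambda=1/k$.

By Assouad's lemma and (17), every estimator satisfies
$$\sup_{\mathcal P}E\|\hat m-m\|^2\ge\frac12\max_\theta\mathbb E_\theta\|\hat m-\bar m_\theta\|^2-\frac{B^4}J\ge\frac{cM}k-\frac{B^4}{C_2k},$$
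with $c$ independent of $C_2$. Taking $C_2$ large gives $R_n(p)\ge cM/(2k)$, which proves (b) and (c). ∎

### A.5. Proofs of Corollary 1 and Theorem 1

*Corollary 1.* With $\varepsilon_n=p_n^{\beta/d}$ we have
$$k\varepsilon_n^2=n\varepsilon_n^{1/s},\qquad\varepsilon_n^{-d/\beta}=1/p_n,\qquad k^{-2s}\varepsilon_n^{2-4s}=n^{-2s}.$$
Part (a) is therefore Theorem 2(b).

For (b), suppose that $R_n(p_n)\le D_0n^{-2s}$ for all $n$. Theorem 3(a) gives $k\ge(c/D_0)n^{2s}$, so $k\varepsilon_n^2$ is bounded away from zero. Choose $D\ge1$ so large that $\lambda=k(D\varepsilon_n)^2\ge1$ for all $n$ and $cD^{2-4s}>D_0$. The conclusion of Theorem 3(b) is then false at $\varepsilon=D\varepsilon_n$. Hence, whenever $D\varepsilon_n\le1$,
$$V(D\varepsilon_n)<C_0n^2/\lambda\le C_0\min(n^2,n\varepsilon_n^{-1/s}).\qquad∎$$

*Theorem 1.* The opening assertion is the bound $k\ge(c/D_0)n^{2s}$ just obtained.

(i) If $V$ is finite at every scale, then so is $H$, by (10). The condition of Corollary 1(a) then holds if $p_n\to0$ slowly enough.

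Suppose instead that $V(\varepsilon_0)=\infty$, where we may take $\varepsilon_0\le1$. Then $R_n(p)\ge ck^{-2s}$, by Theorem 3(b) when $k\ge\varepsilon_0^{-2}$ and by Theorem 3(a) otherwise. Theorem 2(a) gives the matching upper bound. In particular, $n^{2s}R_n(p_n)\ge cp_n^{-2s}$, so no vanishing sequence is adequate.

(ii) If $V$ grows at most polynomially, then so does $H$, and Corollary 1(a) applies to $p_n=n^{-a}$ for small $a>0$. Conversely, if some $p_n=O(n^{-a})$ is adequate, Corollary 1(b) gives $V(D'n^{-a\beta/d})\le C_0n^2$ for some $D'$ and all large $n$. Since $V$ is nonincreasing, it grows at most polynomially.

(iii) Under (9), Theorems 2(c) and 3(a) give $R_n(p)\asymp n^{-2s}+1/k$. Hence $p_n=n^{2s-1}=n^{-d/(2\beta+d)}$ is adequate.

Conversely, let $p_n=O(n^{2s-1})$ be adequate. Then $k\asymp n^{2s}$, so $R_n(p_n)\le D_1/k$ for some $D_1$. Fix $\lambda\ge1$ with $c\lambda^{d/(2\beta+3d)}>D_1$. Theorem 3(c) forces
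$$V\big(\sqrt{\lambda/k}\big)<C_0\lambda n$$
for all large $n$. Thus $V(D_2n^{-s})=O(n)$ for some $D_2$. Monotonicity of $V$ gives $V(\varepsilon)=O(\varepsilon^{-1/s})$, which is (9). ∎
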